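# COMPUTABLE BOUNDS FOR THE SPECTRUM AND THE MEMORY OF MARKOV TRANSITION KERNELS

Claude

*Autonomous unpublished manuscript*

## Summary

Coupling bounds for Markov chains compare two initial laws, and they require the coupling set to be large with respect to the drift constants. We remove this requirement by comparing $k$ initial laws at once, through the volume that they span. We assume a one-step Foster-Lyapunov drift condition and an $m$-step local Doeblin condition, with arbitrary constants. Irreducibility, aperiodicity and reversibility are not assumed.

(a) For a homogeneous chain, we bound the essential spectral radius in $V$-norm and the product of the $k$ largest eigenvalues.

(b) For a possibly inhomogeneous chain, the $n$-step kernel is geometrically close in $V$-norm to a kernel of rank at most $N_0$.

(c) If $m=1$ and the chain is conditioned on arbitrary observations of its successive states, any $N_1+1$ conditional laws become linearly dependent at a geometric rate. This holds in a likelihood-weighted mean, for initial laws that integrate $V$.

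All constants are explicit. The integers $N_0$ and $N_1$ are given in closed form, and neither can be lowered for any value of the parameters. The size condition of Fort (2002) is exactly the condition $N_1=1$.

*Mathematics Subject Classification:* 60J05, 60J22, 60G35, 47A10.

*Keywords:* computable bounds, drift and minorization, exterior powers, eigenvalues, conditioned Markov chains.

## 1. Introduction

Let $\{\Phi_n\}$ be a Markov chain on a standard Borel space $\mathcal X$, with transition kernels $P_1,P_2,\dots$, and write $P_{s,t}:=P_{s+1}\cdots P_t$. The chain is homogeneous if $P_n=P$ for all $n$. For a real or complex measure $\mu$ and a function $W\ge1$, set $\|\mu\|_W:=|\mu|(W)$ and $\|\mu\|_{\rm TV}:=\|\mu\|_1$. We work under two assumptions.

**A1** There are measurable sets $C\subseteq D$, an integer $m\ge1$ and $\epsilon\in(0,1]$ such that, for all $s\ge0$ and all $(x,x')\in\Delta:=(C\times D)\cup(D\times C)$,
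$$\|P_{s,s+m}(x,\cdot)-P_{s,s+m}(x',\cdot)\|_{\rm TV}\le2(1-\epsilon).$$

**A2** There are a measurable $V:\mathcal X\to[1,\infty)$ and finite constants $\lambda\in(0,1)$, $b\ge1-\lambda$ and $d\ge1/\lambda$ such that
$$P_nV\le\lambda V+b\mathbb 1_C\quad\text{for all }n,\qquad V\ge d\ \text{ on }D^c.$$

The lower bounds on $b$ and $d$ cost nothing, because $P_nV\ge\inf V\ge 1$. We set $v:=b/(1-\lambda)\ge1$, so that $P_{s,t}V\le\lambda^{t-s}V+v$.

For homogeneous chains, Fort (2002) derived explicit geometric bounds on $\|P^n(x,\cdot)-P^n(x',\cdot)\|_V$ from these assumptions and a *size condition*. With the normalization $\inf V=1$, that condition is
$$\lambda+\frac b{1+d}<1.\tag{1}$$
Other coupling arguments need a similar condition, or a bivariate drift in its place (Rosenthal, 1995; Roberts and Tweedie, 1999; Douc et al., 2004; Hairer and Mattingly, 2011). Renewal theory avoids it (Meyn and Tweedie, 1994; Baxendale, 2005; Jerison, 2019). In exchange it needs a homogeneous chain, one minorizing measure for the whole of $C$, and either quantitative aperiodicity or a reversible kernel with nonnegative spectrum.

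We ask what A1 and A2 imply on their own. They cannot imply that the initial law is forgotten, since a deterministic cycle satisfies them. We show that they bound the *dimension* of what is remembered, and we find the best bound.

For a $k$-tuple $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$ of finite real or complex measures, with densities $h_i$ with respect to a common measure $\xi$, define
$$[\boldsymbol\mu](dx):=\frac1{k!}\det\big(h_i(x_j)\big)_{i,j\le k}\,\xi^{\otimes k}(dx),\qquad \operatorname{vol}_W(\boldsymbol\mu):=\int\prod_{j=1}^kW(x_j)\,\big|[\boldsymbol\mu]\big|(dx),$$
and $\operatorname{vol}:=\operatorname{vol}_1$. This quantity vanishes if and only if the $\mu_i$ are linearly dependent. For real measures, the volume formula for zonoids (Vitale, 1991) states that
$$\operatorname{vol}(\boldsymbol\mu)=\operatorname{Leb}\big\{(\mu_1(f),\dots,\mu_k(f)):0\le f\le1\big\}.\tag{2}$$
Probability measures therefore have volume at most $1$, with equality when they are mutually singular. For two probability measures, the convex set in (2) contains a parallelogram of area $\frac12\|\mu_1-\mu_2\|_{\rm TV}$ and lies in a diagonal strip of the unit square. This gives
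$$\tfrac12\|\mu_1-\mu_2\|_{\rm TV}\le\operatorname{vol}(\mu_1,\mu_2)\le\|\mu_1-\mu_2\|_{\rm TV}.\tag{3}$$
Write $\boldsymbol\mu Q:=(\mu_1Q,\dots,\mu_kQ)$. Our aim is to bound $\operatorname{vol}(\boldsymbol\mu P_{0,n})$, and by (3) the classical problem is the case $k=2$.

Two integers govern the answer. Define $\varphi$ on $[0,\infty)$ by
$$\varphi(u):=\frac{u-1}{(1-\lambda)d}\quad(u\le d),\qquad\varphi(u):=1+\varphi(\lambda u)\quad(u\ge d).$$
The two formulas agree at $u=d$, and $\varphi$ is increasing, concave and piecewise linear. Set
$$N_0:=\max\left\{1,\left\lfloor\frac{\ln\big(1+b/(\lambda^2d)\big)}{\ln(1/\lambda)}\right\rfloor\right\},\qquad N_1:=1+\lfloor\varphi(\lambda+b)\rfloor.\tag{4}$$
The chain can retain $N_0$ dimensions and no more. When $m=1$, the chain conditioned on observations can retain $N_1$ dimensions and no more. Since $\varphi(d)\ge1$, we have $N_1=1$ if and only if (1) holds. Thus (1), which arose as a sufficient condition for a coupling to succeed, is the exact condition under which forgetting is guaranteed to survive conditioning.

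Section 2 states the results and compares them with earlier work. Section 3 constructs the extremal chains. The proofs are in Section 4 for the unconditioned chain and in Section 5 for the conditioned chain.

## 2. Statements of the results

### 2.1. Bounds for the spectrum

Let $J\ge1$ be such that $P_{s,s+m}V\le JV$ on $C$ for all $s$. The value $J=\lambda^m+v(1-\lambda^m)$ always works. For $\epsilon<1$, set
$$\tau:=\frac{-\ln(1-\epsilon)}{\ln\big[\lambda^{-m}J/(1-\epsilon)\big]}\in(0,1),\qquad c_k:=\Big(1+\frac{k\epsilon}{1-\epsilon}\Big)^{1-\tau}.$$

**Theorem 1.** *Assume A1-2 with $\epsilon<1$. For all $k\ge1$, all $k$-tuples $\boldsymbol\mu$ of finite measures and all $n\ge m-1$,*
$$\operatorname{vol}(\boldsymbol\mu P_{0,n})\le\big(c_k\lambda^{\tau k}\big)^{n-m+1}\operatorname{vol}_{V^\tau}(\boldsymbol\mu).$$

Only the pairs in $C\times C$ are used, so one may take $D=C$. Let $\mathcal M_V$ be the Banach space of complex measures with finite $V$-norm.

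**Corollary 2.** *Assume A1-2 with $\epsilon<1$, for a homogeneous chain. The essential spectral radius of $P$ on $\mathcal M_V$ is at most $\lambda^\tau$. List the eigenvalues of modulus larger than $\lambda^\tau$ as $z_1,z_2,\dots$, by decreasing modulus and with algebraic multiplicity. Whenever $z_k$ exists,*
$$|z_1z_2\cdots z_k|\le c_k\,\lambda^{\tau k},\qquad\text{and so}\qquad|z_k|\le c_k^{1/k}\lambda^\tau.$$

The number $\lambda^\tau$ has the form of the rate in Fort (2002), with the drift rate $\lambda$ of one chain in place of the drift rate of a pair. For a small set, a rate of this form controls the regeneration time (Roberts and Tweedie, 1999). It also controls convergence when the kernel is reversible with nonnegative spectrum (Baxendale, 2005; Jerison, 2019). Corollary 2 shows that, for any kernel satisfying A1-2, the $k$-th eigenvalue exceeds it by a factor of at most $1+O(k^{-1}\ln k)$.

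Bounds on the essential spectral radius under a common minorization are known (Hennion, 2007; Hervé and Ledoux, 2014). Here $C$ is only pseudo-small in the sense of Roberts and Rosenthal (2001), so there is no rank-one part to subtract from $P^m$. The passage from exterior powers to products of eigenvalues follows Weyl (1949).

### 2.2. The memory of the chain

Theorem 1 shows that volumes decay when $k$ is large. The next result reaches the smallest possible $k$, in $V$-norm. For $k\ge2$, put $S_k:=\sum_{j=1}^k\lambda^{2-j}$. The inequality $k>N_0$ is equivalent to $dS_k>v$. When it holds, set
$$\eta:=\frac{1-v/(dS_k)}{3(1+v)},\qquad R:=4v(1+v)^{k-1},\qquad t:=\Big\lceil\frac{\ln(R/\eta)}{\ln(1/\lambda)}\Big\rceil,\qquad\kappa:=\epsilon^2\eta^2.$$

**Theorem 3.** *Assume A1-2 and let $k>N_0$. For all $\boldsymbol\mu\in\mathcal M_V^k$ and $n\ge0$,*
$$\operatorname{vol}_V(\boldsymbol\mu P_{0,n})\le B(n)\operatorname{vol}_V(\boldsymbol\mu),\qquad B(n):=\frac{3(1+v)^{2k}}\kappa\Big(1-\frac\kappa4\Big)^{\lfloor n/(3t+m)\rfloor}.$$

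A signed kernel has rank at most $N$ if it is of the form $\sum_{j\le N}g_j(x)\nu_j(\cdot)$.

**Corollary 4.** *Assume A1-2 and take $k=N_0+1$. For each $n$ there is a signed kernel $F_n$ of rank at most $N_0$ such that*
$$\|P_{0,n}(x,\cdot)-F_n(x,\cdot)\|_V\le2\sqrt k\,B(n)^{1/k}\,V(x),\qquad x\in\mathcal X.$$

For inhomogeneous chains on a finite space, the decomposition-separation theorem (see Sonin, 2008) describes what is remembered in the limit. It bounds the number of limiting components by the number of states, and gives no rate. In Corollary 4 the space is general, and both the rank and the rate depend only on the constants in A1-2.

### 2.3. The memory of the conditioned chain

An *observation scheme* is a sequence of kernels $G_n(y_1,\dots,y_{n-1},x;dy)$, $n\ge1$, to a standard Borel space. Given the past of both processes, $\Phi_n$ is drawn from $P_n(\Phi_{n-1},\cdot)$. Then $Y_n$ is drawn from $G_n(Y_{1:n-1},\Phi_n;\cdot)$. Nothing is assumed about $G_n$. In particular the observations may be noiseless and chosen adaptively.

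Let $\mu_1,\dots,\mu_k$ be initial laws with average $\bar\mu$. When $\Phi_0\sim\mu_i$, let $\mathbb P_i^n$ be the law of $Y_{1:n}$, and let $\pi_n^i$ be the conditional law of $\Phi_n$ given $Y_{1:n}$. Let $L_n^i$ be the density of $\mathbb P_i^n$ with respect to $\bar{\mathbb P}^n:=k^{-1}\sum_i\mathbb P_i^n$. Define
$$\Gamma_n:=\int\Big(L_n^1\cdots L_n^k\,\operatorname{vol}(\pi_n^1,\dots,\pi_n^k)\Big)^{2/k}d\bar{\mathbb P}^n\in[0,1].$$
Some weight is needed here, because $\pi_n^i$ is undefined where $L_n^i=0$. For uninformative observations, $\Gamma_n=\operatorname{vol}(\boldsymbol\mu P_{0,n})^{2/k}$.

For $k>N_1$, that is for $k-1>\varphi(\lambda+b)$, set
$$\delta:=1-\frac{\varphi(\lambda+b)}{k-1}\in(0,1],\qquad\alpha:=\frac1{(1-\lambda)d},\qquad\gamma:=\frac{(k-1)\delta}{2b},$$
$$\beta:=\frac{\alpha+\gamma}{\alpha+\lambda\gamma}>1,\qquad\theta:=\min\Big\{\frac\delta{2k},\ \frac{\epsilon(\alpha+\lambda\gamma)}{3k^2}\Big\}.$$

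**Theorem 5.** *Assume A1 with $m=1$ and A2, and let $k>N_1$. For every observation scheme, all initial laws with $\bar\mu(V)<\infty$ and all $n\ge0$,*
$$\Gamma_n\le3\,\beta^{-\theta n}\,\bar\mu(V)^\theta.$$

By the Borel-Cantelli lemma, $\operatorname{vol}(\pi_n^1,\dots,\pi_n^k)$ decays geometrically, almost surely on the event that none of the bounded martingales $L_n^i$ tends to zero. For $k=2$ we have $L_n^1L_n^2\ge L_n^1\wedge L_n^2$, and (3) gives the following.

**Corollary 6.** *Assume A1 with $m=1$, A2 and (1), and take $k=2$. For every observation scheme,*
$$\int\|\pi_n^1-\pi_n^2\|_{\rm TV}\,d(\mathbb P_1^n\wedge\mathbb P_2^n)\le6\,\beta^{-\theta n}\,\bar\mu(V)^\theta.$$

Kaijser (1975) showed that conditioning can destroy the ergodicity of a finite chain; see also Baxendale et al. (2004). Rates valid for arbitrary observations were obtained by Boyen and Koller (1998), Chigansky and Liptser (2004) and McDonald and Yüksel (2020), under minorization or overlap conditions that involve the whole space. Douc et al. (2009) use two-sided local bounds on the kernel together with conditions on the likelihood. Unlike us, they also allow observations that do not come from the model. Van Handel (2009) proves forgetting without a rate for ergodic chains and positive observation densities.

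These results concern $k=2$. The closest precedent we know for a bound on the number of surviving conditional laws is the finiteness theorem of Petersen et al. (2003) in symbolic dynamics. Our proof builds on the fact that conditioning does not increase a divergence on average, which is used by Boyen and Koller (1998) and underlies the variance approach of Kim and Mehta (2023).

### 2.4. Optimality

**Theorem 7.** *Let $\lambda\in(0,1)$, $b\ge1-\lambda$ and $d\ge1/\lambda$. In each statement the chain is finite and homogeneous, and satisfies A1 with $m=1$, $\epsilon=1$ and A2 with these constants.*

*(i) There are a chain and $N_0$ initial laws such that $\operatorname{vol}(\boldsymbol\mu P^n)=1$ for all $n$.*

*(ii) There are a chain, an observation scheme and $N_1$ initial laws such that $\Gamma_n=1$ for all $n$.*

*(iii) Fix $\lambda$, $d$ and $k\ge2$, with $\varphi(d)$ not an integer. There is a constant $K$ such that, whenever $b$ makes $\delta$ positive and small enough, some chain, scheme and $k$ initial laws satisfy $\Gamma_n\ge e^{-K\delta^2n}$ for all $n$.*

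So the integers in (4) are exact. For fixed $\epsilon$, the exponent $\theta\ln\beta$ of Theorem 5 is of order $\delta^2$ as $\delta\to0$, and (iii) shows that this order is correct when $\varphi(d)$ is not an integer. We make no other claim of optimality for the rates in Theorems 3 and 5.

## 3. Examples

Parts (i) and (ii) of Theorem 7 hold on a one-point space when $N_0$, respectively $N_1$, equals $1$. We may therefore assume $k\ge2$ below.

### 3.1. Cycles

*Proof of Theorem 7(i).* Let $k=N_0$ and $\mathcal X=\{0,\dots,k-1\}$. The chain moves from $j$ to $j-1$ modulo $k$. Take $C=D=\{0\}$ and $V(j)=d\lambda^{1-j}$. Then $PV=\lambda V$ outside $C$. At $0$, the drift inequality reads $d\lambda^2(\lambda^{-k}-1)\le b$, which holds by (4). The laws issued from the $k$ states remain mutually singular. $\square$

Assuming aperiodicity would not improve $N_0$. Letting this chain stay at $0$ with a small probability preserves A1-2, and changes the volume at any fixed time by an arbitrarily small amount.

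The radius $\lambda^\tau$ in Corollary 2 can also be approached. We use infinitely many copies of a cycle considered by Qin and Hobert (2021). Let $\mathcal X=\{\partial\}\cup(\mathbb N\times\{0,\dots,\ell-1\})$, with $\partial$ absorbing. The chain moves from $(i,j)$ to $(i,j-1)$ if $j\ge1$. From $(i,0)$ it moves to $\partial$ with probability $\epsilon$, and to $(i,\ell-1)$ otherwise.

Put $z=(1-\epsilon)^{1/\ell}$ and $\nu_i=\sum_jz^j\delta_{(i,j)}$. Then $(\nu_i-\nu_{i'})P=z(\nu_i-\nu_{i'})$, so $z$ has infinite multiplicity. Take $C=D=\{\partial\}\cup(\mathbb N\times\{0\})$, $V(\partial)=1$ and $V(i,j)=M\lambda^{-j}$ with $M\ge1$. For $\ell$ large we may take $J=(1-\epsilon)\lambda^{1-\ell}+\epsilon/M$, and then $\lambda^\tau\to z$ as $M\to\infty$.

### 3.2. Observed random permutations

A state is a pair $(i,\omega)$, where $i\in\{0,\dots,k-1\}$ is a *position* and $\omega$ is a permutation of the positions. From position $i$, the chain draws $\omega$ from a law $Q_i$ and moves to $(\omega(i),\omega)$. The observation is $\omega$.

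Let $C=D$ be the set of states with position $0$. These states have the same transition law, so A1 holds with $m=1$ and $\epsilon=1$. Start the chain from one state at each position. The $k$ conditional laws are then Dirac masses at distinct points, so they have volume $1$ at all times.

*Proof of Theorem 7(ii).* Let $k=N_1$, so that $\varphi^{-1}(k-1)\le\lambda+b$. We choose $Q_i=Q$ independent of $i$. Then $L_n^i=1$ and $\Gamma_n=1$, and it remains to arrange A2. Set
$$q:=\frac1{\varphi(d)}=\frac{(1-\lambda)d}{d-1}\in(0,1].$$
Let $V$ depend on the position only, with $V(0)=1$ and $V(i)=\max\{d,\varphi^{-1}(i)\}$ for $i\ge1$.

*Case $k-1\le\varphi(d)$.* Let $Q$ give mass $q$ to each transposition $(0\ i)$, and the remaining mass to the identity. For $i\ge1$, $PV(i)=d-q(d-1)=\lambda V(i)$. Moreover
$$PV(0)=1+(k-1)(1-\lambda)d=\varphi^{-1}(k-1)\le\lambda+b.$$

*Case $k-1>\varphi(d)$.* Put $r=\lfloor\varphi(d)\rfloor\ge1$. For $1\le i\le r$, let $Q$ give mass $q$ to the cycle
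$$\omega_i:\quad0\to k-1\to k-2\to\dots\to r+1\to i\to0.$$
It gives the remaining mass $1-rq$ to the cycle $0\to k-1\to\dots\to r+1\to0$. We check the drift at each position.

- For $1\le i\le r$, $PV(i)=\lambda d$ as before.
- For $i\ge r+2$, $PV(i)=\varphi^{-1}(i-1)=\lambda V(i)$.
- At $r+1$, $PV(r+1)=1+rq(d-1)=\varphi^{-1}(r)=\lambda V(r+1)$.
- At $0$, $PV(0)=\varphi^{-1}(k-1)\le\lambda+b$. $\square$

For $k=2$ this is a four-state example of the kind found by Kaijser (1975). It satisfies A2 as soon as (1) fails.

*Proof of Theorem 7(iii).* Now $\lambda+b=\varphi^{-1}(k-1-s)$, where $s:=(k-1)\delta$ is small. We keep the law $Q$ above at every position but one, where we use a law $Q'$.

In the first case, $Q'$ is used at position $0$ and gives mass $q(1-\delta)$ to each transposition $(0\ i)$. Then $PV(0)=\lambda+b$.

In the second case, set $V(i)=\varphi^{-1}(i-s)\ge d$ for $i>r$. The law $Q'$ is used at position $r+1$ and gives mass $q(1-s/r)$ to each $\omega_i$. Then $PV(r+1)=\varphi^{-1}(r-s)=\lambda V(r+1)$ and $PV(0)=\lambda+b$, and the other positions still satisfy $PV=\lambda V$.

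In both cases the rest of the mass of $Q'$ goes to the same permutation as for $Q$. Since $\varphi(d)$ is not an integer, $Q$ and $Q'$ have the same support, and $Q'-Q=O(\delta)$. Taylor's formula gives
$$\rho:=\sum_\omega Q(\omega)^{1-1/k}Q'(\omega)^{1/k}=1-O(\delta^2).$$
At each step, exactly one of the $k$ initial conditions puts the chain at the modified position. Hence $\int(L_n^1\cdots L_n^k)^{1/k}d\bar{\mathbb P}^n=\rho^n$, and $\Gamma_n\ge\rho^{2n}$ by the Cauchy-Schwarz inequality. $\square$

### 3.3. The role of $m$

The integer $N_0$ does not depend on $m$. In contrast, Theorem 5 has no counterpart for $m=2$, however large $k$ is.

Let $\Phi_n=(\zeta_{n-1},\zeta_n)$, where $\zeta_1,\zeta_2,\dots$ are independent and uniform on $\mathbb Z/k\mathbb Z$. Then A1-2 hold with $C=D=\mathcal X$, $m=2$, $\epsilon=1$ and $V=1$. Observe $Y_n=\zeta_n-\zeta_{n-1}$. The $k$ values of $\zeta_0$ give the same observation law and mutually singular conditional laws, so $\Gamma_n=1$ for all $n$.

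## 4. Proofs: the unconditioned chain

### 4.1. Two lemmas on volumes

For a Markov kernel $Q$ and $x=(x_1,\dots,x_k)$, write $Q_x:=(Q(x_1,\cdot),\dots,Q(x_k,\cdot))$. Volumes do not depend on the order of their arguments.

**Lemma 8.** *Let $U\ge0$ be a measurable function of $k$ variables.*

*(i) $\ |[\boldsymbol\mu Q]|(U)\le\int|[\boldsymbol\mu]|(dx)\,|[Q_x]|(U)$.*

*(ii) If $U$ is symmetric and $1\le r\le k$, then*
$$|[\boldsymbol\mu]|(U)\le\big(|[\mu_1,\dots,\mu_r]|\otimes|\mu_{r+1}|\otimes\dots\otimes|\mu_k|\big)(U).$$
*In particular $\operatorname{vol}_W(\boldsymbol\mu)\le\operatorname{vol}_W(\mu_1,\dots,\mu_r)\prod_{i>r}\|\mu_i\|_W$, and $\operatorname{vol}(\boldsymbol\mu Q)\le\operatorname{vol}(\boldsymbol\mu)$.*

*(iii) If $r$ probability measures are at pairwise total variation distance at most $2(1-\epsilon)$, their volume is at most $(1-\epsilon)^{r-1}(1+(r-1)\epsilon)$.*

*Proof.* Let $\mathcal A$ be the antisymmetrization of measures on a $k$-fold product, that is, the signed average over permutations of the coordinates. It is a projection, it commutes with $Q^{\otimes k}$, and $[\boldsymbol\mu]=\mathcal A(\mu_1\otimes\dots\otimes\mu_k)$. Thus $[\boldsymbol\mu Q]=\mathcal A([\boldsymbol\mu]Q^{\otimes k})=\int[\boldsymbol\mu](dx)[Q_x]$, which gives (i).

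Next, $[\boldsymbol\mu]=\mathcal A([\mu_1,\dots,\mu_r]\otimes\mu_{r+1}\otimes\dots\otimes\mu_k)$, and $|\mathcal A\nu|(U)\le|\nu|(U)$ for symmetric $U$. This gives (ii), whose last assertion follows from (i) and $\operatorname{vol}(Q_x)\le1$.

In (iii), the set in (2) lies in $\{u\in[0,1]^r:\max u_i-\min u_i\le1-\epsilon\}$. This set has measure $r(1-\epsilon)^{r-1}-(r-1)(1-\epsilon)^r$. $\square$

The bound in (iii) is attained by measures that have a common part of mass $\epsilon$ and are otherwise mutually singular. For volumes, pairwise overlap is therefore as good as a common minorization.

The next lemma is a form of the maximal volume principle (Goreinov and Tyrtyshnikov, 2001).

**Lemma 9.** *Let $Q$ be a Markov kernel and $W\ge1$, with $QW/V$ bounded. Suppose that, for some $a>0$, $\operatorname{vol}_W(Q_x)\le a^k\prod_iV(x_i)$ for all $x\in\mathcal X^k$. Then there is a signed kernel $F$ of rank less than $k$ such that $\|Q(x,\cdot)-F(x,\cdot)\|_W\le2\sqrt k\,aV(x)$ for all $x\in\mathcal X$.*

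*Proof.* For real $f$ with $|f|\le W$, put $g(x,f):=Qf(x)/V(x)$. Let $D_j$ be the supremum of $|\det(g(x_i,f_l))_{i,l\le j}|$ over all points and all such functions, and let $D_0:=1$. We have
$$\det(\mu_i(f_l))=\int\det(f_l(y_j))\,[\boldsymbol\mu](dy).$$
With Hadamard's inequality, this gives $D_k\le(\sqrt k\,a)^k$. So there is a smallest $j<k$ with $D_{j+1}<2\sqrt k\,aD_j$.

If $j=0$, take $F=0$. Otherwise choose $x_i$ and $f_l$, $i,l\le j$, so that the matrix $M=(g(x_i,f_l))$ satisfies $D_{j+1}<2\sqrt k\,a|\det M|$. By the Schur complement formula,
$$\Big|g(x,f)-\sum_{l,i}g(x,f_l)(M^{-1})_{li}\,g(x_i,f)\Big|\le\frac{D_{j+1}}{|\det M|}.$$
Take $F(x,\cdot):=\sum_{l,i}Qf_l(x)(M^{-1})_{li}\,Q(x_i,\cdot)/V(x_i)$. $\square$

### 4.2. Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* We reduce to $m=1$ with a counter, in the spirit of the companion process of Fort (2002). On $\mathcal X\times\{0,\dots,m-1\}$, define $\tilde P_{s+1}$ as follows.

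- From $(x,0)$ with $x\in C$, move to $(y,m-1)$, where $y\sim P_{s,s+m}(x,\cdot)$.
- From $(x,0)$ with $x\notin C$, move to $(y,0)$, where $y\sim P_{s+1}(x,\cdot)$.
- From $(x,j)$ with $j\ge1$, move to $(x,j-1)$.

Fix $n$, and for $s\le n-m+1$ let $E_s((x,j),\cdot):=P_{s+j,n}(x,\cdot)$. In each of the three cases, $\tilde P_{s+1}E_{s+1}=E_s$. Hence
$$\mu P_{0,n}=(\mu\otimes\delta_0)\,\tilde P_1\cdots\tilde P_{n-m+1}E_{n-m+1}.\tag{5}$$

Put $\tilde V(x,j):=\lambda^{-j}V(x)$, and let $\tilde P$ be any of the kernels $\tilde P_s$. Then $\tilde P\tilde V\le\lambda\tilde V$ outside $C\times\{0\}$, and $\tilde P\tilde V\le\lambda^{1-m}J\tilde V$ on $C\times\{0\}$.

Consider $k$ points $\tilde x_i$, of which exactly the first $r$ lie in $C\times\{0\}$. If $r\ge1$, use Hölder's inequality $\operatorname{vol}_{\tilde V^\tau}\le\operatorname{vol}^{1-\tau}\operatorname{vol}_{\tilde V}^\tau$ and Lemma 8(ii)-(iii). They bound the $\tilde V^\tau$-volume of the first $r$ measures $\tilde P(\tilde x_i,\cdot)$ by
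$$\Big[(1-\epsilon)^r\Big(1+\frac{r\epsilon}{1-\epsilon}\Big)\Big]^{1-\tau}\prod_{i\le r}\big(\lambda^{1-m}J\tilde V(\tilde x_i)\big)^\tau\le c_k\prod_{i\le r}\lambda^\tau\tilde V^\tau(\tilde x_i).$$
The inequality holds because $(1-\epsilon)^{1-\tau}(\lambda^{-m}J)^\tau=1$. For $i>r$, Jensen's inequality gives $\tilde P\tilde V^\tau(\tilde x_i)\le\lambda^\tau\tilde V^\tau(\tilde x_i)$. By Lemma 8(ii), for every $r\ge0$,
$$\operatorname{vol}_{\tilde V^\tau}(\tilde P_{\tilde x})\le c_k\lambda^{\tau k}\prod_{i\le k}\tilde V^\tau(\tilde x_i).$$
By Lemma 8(i), each $\tilde P_s$ multiplies $\operatorname{vol}_{\tilde V^\tau}$ by at most $c_k\lambda^{\tau k}$. The last kernel in (5) does not increase $\operatorname{vol}$, and $\operatorname{vol}\le\operatorname{vol}_{\tilde V^\tau}$. $\square$

*Proof of Corollary 2.* Fix $k$ and put $\rho:=c_k^{1/k}\lambda^\tau$. Apply Theorem 1 and Lemma 9 with $W=1$. As an operator from $\mathcal M_V$ to $\mathcal M_1$, $P^j$ is then within $O(\rho^j)$ of an operator of finite rank.

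Let $A:=\{V\le b/(\lambda^\tau-\lambda)\}$. Then $PV$ is bounded on $A$, and $PV\le\lambda^\tau V$ outside $A$. Decomposing on the last visit to $A$,
$$P^n=(\mathbb 1_{A^c}P)^n+\sum_{j=0}^{n-1}P^j\,\mathbb 1_AP(\mathbb 1_{A^c}P)^{n-1-j}.$$
The first term has norm at most $\lambda^{\tau n}$ on $\mathcal M_V$. The kernel $\mathbb 1_AP(\mathbb 1_{A^c}P)^i$ maps $\mathcal M_1$ to $\mathcal M_V$ with norm $O(\lambda^{\tau i})$. So $P^n$ is within $O(n\rho^n)$ of a finite-rank operator on $\mathcal M_V$.

The essential spectral radius is the limit of the $n$-th root of the distance from $P^n$ to the compact operators. The spectrum outside that radius consists of isolated eigenvalues of finite algebraic multiplicity (Nussbaum, 1970). The radius is thus at most $\rho$, and we let $k\to\infty$.

If $z_k$ exists, there is an invariant subspace of dimension $k$ on which $P$ has eigenvalues $z_1,\dots,z_k$. For a basis $\boldsymbol\mu$ of this subspace, $\operatorname{vol}(\boldsymbol\mu P^n)=|z_1\cdots z_k|^n\operatorname{vol}(\boldsymbol\mu)$, with $\operatorname{vol}(\boldsymbol\mu)>0$. Apply Theorem 1 and let $n\to\infty$. $\square$

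### 4.3. Proofs of Theorem 3 and Corollary 4

Independent copies of the chain can avoid $\Delta$ only by taking turns in $C$. The next lemma shows that the drift does not let more than $N_0$ of them wait long enough.

**Lemma 10.** *Assume A2 and $k>N_0$. Let $X^1,\dots,X^k$ be independent copies of the chain, started at points of $\{V\le R\}$. Then there are $n<3t$ and $i\ne j$ such that $\mathbb P(X_n^i\in C,\ X_n^j\in D)>\eta^2$.*

*Proof.* Put $p_i(n):=\mathbb P(X_n^i\in C)$, and define
$$u_i(0):=V(X_0^i),\qquad u_i(n+1):=\lambda u_i(n)+bp_i(n).$$
Since $R\ge v$, we have $1\le\mathbb EV(X_n^i)\le u_i(n)\le R$.

Call copy $i$ *active* at time $n$ if $p_i(n)>\eta$. Each copy is active at least once in any $t$ consecutive times. Otherwise $u_i$ would fall to at most $\lambda^tR+\eta v\le\eta(1+v)<1$.

Suppose that the conclusion fails. If $i$ is active at $n<3t$, then $\mathbb P(X_n^j\in D)<\eta$ for every $j\neq i$, by independence. Consequently
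$$j\text{ is not active at }n,\qquad\text{and}\qquad u_j(n)\ge(1-\eta)d.\tag{6}$$
In particular $\sum_ip_i(n)\le1+k\eta$ for $n<3t$. It follows that
$$\sum_iu_i(n)\le v+k\eta(1+v),\qquad t\le n\le3t.\tag{7}$$

All $k\ge2$ copies are active during $[t,2t-1]$, at distinct times. So there is a time $n$ in this interval at which some copy is active, and such that the next copy to be active is a different one. Label the copies in the order of their first activity after $n$, at times $n<t_1<\dots<t_k<3t$.

Copy $1$ is not the one active at $n$, so (6) gives $u_1(n+1)\ge\lambda(1-\eta)d$. For $j\ge2$, copy $j$ is inactive from $n+1$ to $t_{j-1}$, and $t_{j-1}\ge n+j-1$. Hence, by (6),
$$(1-\eta)d\le u_j(t_{j-1})\le\lambda^{j-2}u_j(n+1)+\eta v.$$
Summing over $j$ gives $\sum_ju_j(n+1)\ge S_k(d-\eta(d+v))$. Compare this with (7) and divide by $dS_k$. Since $d\ge1$ and $dS_k\ge k$, we obtain
$$1-\frac v{dS_k}\le2\eta(1+v).$$
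This contradicts the definition of $\eta$. $\square$

*Proof of Theorem 3.* Put $T:=3t+m$, $U(x):=\prod_iV(x_i)$ and $M:=(1+v)^k$. Let $Q:=P_{0,T}$. Later blocks of length $T$ are treated identically, since A1-2 are invariant under time shifts. By Lemma 8(ii),
$$\operatorname{vol}_V(Q_x)\le\prod_i\big(\lambda^TV(x_i)+v\big),\qquad\text{where }\lambda^T\le1/R.\tag{8}$$

Suppose first that $\max_iV(x_i)\le R$. Then (8) gives $\operatorname{vol}_V(Q_x)\le M$. Take $n$ as in Lemma 10. By Lemma 8,
$$\operatorname{vol}(Q_x)\le\mathbb E\operatorname{vol}\big(P_{n,n+m}(X_n^1,\cdot),\dots,P_{n,n+m}(X_n^k,\cdot)\big)\le1-\kappa.$$
Indeed, the volume under the expectation is at most $1$, and at most $1-\epsilon^2$ when two of the copies form a pair in $\Delta$.

Suppose next that $\max_iV(x_i)>R$. Then (8) gives
$$\operatorname{vol}_V(Q_x)\le\frac{2v}R(1+v)^{k-1}U(x)=\tfrac12U(x).$$

We combine the two cases as in Hairer and Mattingly (2011). Put $w:=\kappa/(2M)$, so that $wR\ge\kappa$. In the first case, $|[Q_x]|(1+wU)\le1-\kappa/2$. In the second, $|[Q_x]|(1+wU)\le1+wU(x)/2$ and $wU(x)\ge\kappa$. In both cases,
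$$|[Q_x]|(1+wU)\le(1-\kappa/4)\,(1+wU(x)).$$
Iterate this with Lemma 8(i), and use $wU\le1+wU\le(1+w)U$. This gives
$$\operatorname{vol}_V(\boldsymbol\mu P_{0,jT})\le\frac{3M}\kappa(1-\kappa/4)^j\operatorname{vol}_V(\boldsymbol\mu).$$
A last incomplete block costs a factor of at most $M$, because $P_{s,s'}V\le(1+v)V$. $\square$

Corollary 4 follows from Lemma 9 with $W=V$, by applying Theorem 3 to Dirac masses.

## 5. Proofs: the conditioned chain

In this section $m=1$ and $k>N_1$. Copies of the chain that share their observations are not independent, so Lemma 10 is not available. We construct a supermartingale from two Gram matrices instead.

### 5.1. A second drift function

**Lemma 11.** *Put $a:=1/(\alpha+\gamma)$ and $W:=a\,(\alpha+\varphi(V)+\gamma V)$. Then $1\le W\le V$, and for all $n$,*
$$P_nW\le\beta^{-1}W+a\big[(k-1)(1-k\theta)\mathbb 1_C-\mathbb 1_{D^c}\big].\tag{9}$$

*Proof.* The bounds on $W$ follow from $0\le\varphi(u)\le\alpha(u-1)$ for $u\ge1$.

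Almost everywhere, $\lambda\varphi'(\lambda u+b)\le\lambda\varphi'(\lambda u)\le\varphi'(u)$. So $\varphi(\lambda u+b)-\varphi(u)$ is nonincreasing, and it is at most $\varphi(\lambda+b)$ for $u\ge1$. By Jensen's inequality, $P_n\varphi(V)-\varphi(V)$ is therefore at most $\varphi(\lambda+b)$ on $C$. It is at most $0$ on $D\setminus C$, and at most $-1$ on $D^c$. Hence
$$P_nW-W\le a\big[(\varphi(\lambda+b)+\gamma b)\mathbb 1_C-\mathbb 1_{D^c}-\gamma(1-\lambda)V\big].$$
To conclude, use $V\ge W$, $\ 1-a\gamma(1-\lambda)=\beta^{-1}$, and
$$\varphi(\lambda+b)+\gamma b=(k-1)(1-\delta/2)\le(k-1)(1-k\theta).\qquad\square$$

### 5.2. A fundamental inequality

For positive semidefinite $k\times k$ matrices $A$ and $B$, define
$$\Psi(A,B):=\inf_S\,(\operatorname{tr}SA)^{1-\theta}(\operatorname{tr}SB)^\theta.$$
The infimum is over positive definite matrices $S$ with $\det S=1$. If $B-A$ is positive semidefinite, the arithmetic-geometric mean inequality gives
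$$\Psi(A,B)\ge k(\det A)^{1/k}.\tag{10}$$

**Proposition 12.** *Let $P$ be one of the $P_n$, let $G$ be any observation kernel, and let $\pi$ be a probability measure with $\pi(V)<\infty$. Draw successively $X\sim\pi$, $X'\sim P(X,\cdot)$ and $Y\sim G(X',\cdot)$. For a bounded measurable $h:\mathcal X\to\mathbb R^k$, put $H':=\mathbb E[h(X)\mid X',Y]$ and*
$$A:=\pi(hh^{\mathsf T}),\qquad B:=\pi(Whh^{\mathsf T}),$$
$$A':=\mathbb E[H'H'^{\mathsf T}\mid Y],\qquad B':=\mathbb E[W(X')H'H'^{\mathsf T}\mid Y].$$
*Then $\mathbb E\,\Psi(A',B')\le\beta^{-\theta}\Psi(A,B)$.*

*Proof.* Suppose that $Au=0$ for a unit vector $u$. Then $u^{\mathsf T}H'=0$ almost surely. Taking $S=s^{k-1}uu^{\mathsf T}+s^{-1}(I-uu^{\mathsf T})$ and letting $s\to\infty$ gives $\Psi(A',B')=0$. We may therefore assume that $A$ is invertible.

*Step 1: the optimal matrix.* The function minimized in $\Psi(A,B)$ is at least $\operatorname{tr}SA$, which is at least a positive multiple of $\operatorname{tr}S$. So it has a minimizer $S$. Put
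$$\hat A:=\frac{S^{1/2}AS^{1/2}}{\operatorname{tr}SA},\qquad\hat B:=\frac{S^{1/2}BS^{1/2}}{\operatorname{tr}SB}.$$
Differentiate at $s=0$ along $S^{1/2}\exp(sN)S^{1/2}$, for $N$ symmetric with zero trace. This gives $(1-\theta)\hat A+\theta\hat B=I/k$. The eigenvalues of $\hat B$ lie in $[0,1]$, so the eigenvalues $p_j$ of $\hat A$ satisfy
$$p_-\le p_j\le p_+,\qquad p_+:=\frac1{k(1-\theta)},\qquad p_-:=(1-k\theta)p_+.\tag{11}$$

Let $o_j$ be corresponding orthonormal eigenvectors, and set
$$e_j:=(p_j\operatorname{tr}SA)^{-1/2}\,o_j^{\mathsf T}S^{1/2}h.$$
These functions are orthonormal in $L^2(\pi)$. Write $e=(e_1,\dots,e_k)$ and $e':=\mathbb E[e(X)\mid X',Y]$, and put
$$f:=\sum_jp_je_j^2,\qquad f':=\sum_jp_j(e'_j)^2.$$
Then $\pi(f)=1$ and $\Psi(A,B)=\operatorname{tr}(SA)\,\pi(fW)^\theta$. Using the same $S$ in $\Psi(A',B')$ and applying Hölder's inequality,
$$\frac{\mathbb E\,\Psi(A',B')}{\Psi(A,B)}\le(\mathbb Ef')^{1-\theta}\Big(\frac{\mathbb E[W(X')f']}{\pi(fW)}\Big)^\theta.\tag{12}$$
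We bound both factors in terms of
$$\chi:=\iint_\Delta\Big(|e(x)|^2|e(x')|^2-\langle e(x),e(x')\rangle^2\Big)\,\pi(dx)\pi(dx').$$

*Step 2: the overlap.* Let $K(x,\cdot)$ be the law of $(X',Y)$ given $X=x$, and write $e'=g(X',Y)$. Put
$$r(x):=\int K(x,dz)\,|e(x)-g(z)|^2.$$
For $(x,x')\in\Delta$, A1 shows that $K(x,\cdot)\wedge K(x',\cdot)$ has mass at least $\epsilon$. Hence
$$r(x)+r(x')\ge\tfrac\epsilon2\,|e(x)-e(x')|^2.$$
Multiply by $|e(x)|^2\wedge|e(x')|^2$ and integrate over $\Delta$ against $\pi\otimes\pi$. The left side gives at most $2k\,\pi(r)$, because $\pi(|e|^2)=k$. The right side gives at least $\epsilon\chi/2$, because any two vectors satisfy
$$|u|^2|u'|^2-\langle u,u'\rangle^2\le(|u|^2\wedge|u'|^2)\,|u-u'|^2.$$
Therefore
$$\mathbb Ef'=1-\sum_jp_j\,\mathbb E(e_j(X)-e_j')^2\le1-p_-\pi(r)\le1-\frac{p_-\epsilon\chi}{4k}.\tag{13}$$

*Step 3: the drift.* Let $\sigma(dx):=|e(x)|^2\pi(dx)$. The conditional Jensen inequality, (9) and (11) give
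$$\mathbb E[W(X')f']\le\pi(f\,PW)\le\beta^{-1}\pi(fW)+ap_-\big[(k-1)\sigma(C)-\sigma(D^c)\big].\tag{14}$$

To bound the bracket, draw $(x_1,\dots,x_k)$ from the probability measure $(k!)^{-1}\det(e_i(x_j))^2\,\pi^{\otimes k}(dx)$. This is the determinantal process of the orthonormal family $e$ (Hough et al., 2006). The mean number of points in a set is the $\sigma$-measure of that set. The mean number of ordered pairs $i\ne j$ with $(x_i,x_j)\in\Delta$ is $\chi$.

Let $N$ points fall in $C$ and $N'$ in $D\setminus C$. The bracket in (14) is the mean of
$$(k-1)N-(k-N-N')=k(N-1)+N'.$$
The number of ordered pairs in $\Delta$ is $N(N-1)+2NN'$. Checking the cases $N=0$, $N=1$ and $N\ge2$ shows that
$$k(N-1)+N'\le\tfrac k2\big(N(N-1)+2NN'\big).$$
So the bracket is at most $k\chi/2$. Since $\pi(fW)\ge1$,
$$\frac{\mathbb E[W(X')f']}{\pi(fW)}\le\beta^{-1}\Big(1+\frac{\beta a\,p_-k\chi}2\Big).\tag{15}$$

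*Step 4: conclusion.* By (13) and (15), the right side of (12) is at most
$$\beta^{-\theta}\exp\Big\{p_-\chi\Big(\frac{\theta\beta ak}2-\frac{(1-\theta)\epsilon}{4k}\Big)\Big\}.$$
Since $\beta a=1/(\alpha+\lambda\gamma)$, the definition of $\theta$ gives $\theta\beta ak/2\le\epsilon/(6k)$. Since $\theta\le1/4$, we also have $(1-\theta)\epsilon/(4k)\ge3\epsilon/(16k)$. The exponential is therefore at most $1$. $\square$

### 5.3. Proof of Theorem 5

Draw a label $\iota$ uniformly from $\{1,\dots,k\}$, and start the chain from $\mu_\iota$. Then $Y_{1:n}$ has law $\bar{\mathbb P}^n$. Let $\bar\pi_n$ be the conditional law of $\Phi_n$ given $Y_{1:n}$. It integrates $V$ almost surely, by A2.

Let $H_n=h_n(Y_{1:n},\Phi_n)$ be the vector with coordinates $\mathbb P(\iota=i\mid Y_{1:n},\Phi_n)$. Put
$$A_n:=\mathbb E[H_nH_n^{\mathsf T}\mid Y_{1:n}],\qquad B_n:=\mathbb E[W(\Phi_n)H_nH_n^{\mathsf T}\mid Y_{1:n}].$$
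Given $(Y_{1:n},\Phi_n)$, the label is independent of $(\Phi_{n+1},Y_{n+1})$. Hence
$$H_{n+1}=\mathbb E[H_n\mid Y_{1:n+1},\Phi_{n+1}].$$
Proposition 12 thus applies conditionally on $Y_{1:n}$, and $\beta^{\theta n}\Psi(A_n,B_n)$ is a supermartingale. Taking $S=I$ and using $|H_0|\le1$ gives $\Psi(A_0,B_0)\le\bar\mu(V)^\theta$. With (10),
$$k\,\mathbb E(\det A_n)^{1/k}\le\beta^{-\theta n}\bar\mu(V)^\theta.\tag{16}$$

By Bayes' formula, the $i$-th coordinate $h_n^i$ of $h_n(Y_{1:n},\cdot)$ is the density of $k^{-1}L_n^i\pi_n^i$ with respect to $\bar\pi_n$. Moreover $\int\det(h_n^i(x_j))^2\,d\bar\pi_n^{\otimes k}=k!\det A_n$. The Cauchy-Schwarz inequality then gives
$$k^{-k}L_n^1\cdots L_n^k\operatorname{vol}(\pi_n^1,\dots,\pi_n^k)=\frac1{k!}\int\big|\det(h_n^i(x_j))\big|\,d\bar\pi_n^{\otimes k}\le\Big(\frac{\det A_n}{k!}\Big)^{1/2}.$$
Raise this to the power $2/k$ and use $(k!)^{1/k}\ge k/3$. We obtain $\Gamma_n\le3k\,\mathbb E(\det A_n)^{1/k}$, and (16) completes the proof. $\square$
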